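# ON THE TOPOLOGICAL STABILITY OF FEASIBLE SETS AND THEIR SECTIONS IN VECTOR GENERALIZED SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study when the feasible set of a vector generalized semi-infinite program, or its section by upper bounds on the objectives, keeps its topological type under small perturbations. The index sets and the closed relaxation of the section are assumed to be bounded. The index has dimension $m$ and is subject to $s$ inequalities. For $s\le m$ we characterize $C^1$-stability by three first order conditions and prove that they hold on a $C^1$-open and dense set of problems. For $s>m$ the same conditions characterize the sets which are both $C^1$-stable and locally compact. In this case, for every $r\ge1$ and at least $r+2$ decision variables, there is a $C^r$-open set of problems which satisfy the extended Mangasarian-Fromovitz constraint qualification and of which none is $C^r$-stable. For all $s$ and $m$, the closure and the homotopy type are $C^1$-stable exactly when the Fritz John system has no solution on the closed relaxation.

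**KEYWORDS:** vector optimization, generalized semi-infinite programming, topological stability, constraint qualification, genericity, properly efficient point.

**MSC:** 90C34, 90C31, 90C29.

**RESUMEN**

Estudiamos la estabilidad topológica del conjunto factible de un problema vectorial semi-infinito generalizado y de sus secciones, bajo hipótesis de acotación. Si el número $s$ de restricciones del índice no excede su dimensión $m$, caracterizamos la estabilidad $C^1$ y probamos que es una propiedad abierta y densa. Si $s>m$ y hay al menos $r+2$ variables de decisión, la estabilidad $C^r$ no es densa.

**PALABRAS CLAVE:** optimización vectorial, programación semi-infinita generalizada, estabilidad topológica, genericidad.

## 1. INTRODUCTION

The subject of this paper is the behaviour of a generalized semi-infinite feasible set under perturbations of its defining functions. Fix $n,m,s\ge1$, $p\ge0$ and closed balls $X\subset\mathbb R^n$, $Z\subset\mathbb R^m$ centred at the origin. Put $L=\{1,\dots,s\}$ and $P=\{1,\dots,p\}$. As in [6] we consider

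$$VGSIP:\quad \text{"min"}\ (f_1(x),\dots,f_p(x))\ \text{ s.t. } x\in M,$$

where

$$M=\{x\in X\mid G(x,y)\ge0,\ y\in Y(x)\},\qquad Y(x)=\{y\in Z\mid v_l(x,y)\ge0,\ l\in L\}.$$

For a fixed $z\in\mathbb R^p$ we study the *section*

$$S=\{x\in M\mid f_i(x)\le z_i,\ i\in P\}.$$

For $z=f(\bar x)$ it consists of the feasible points which are at least as good as $\bar x$. The case $p=0$ gives $M$ itself.

We write the data as

$$g_0=G,\qquad g_l=-v_l\ \ (l\in L),\qquad h_i=z_i-f_i\ \ (i\in P)$$

and define

$$\sigma(x,y)=\max_{0\le l\le s}g_l(x,y),\qquad \varphi(x)=\min\Big\{h_1(x),\dots,h_p(x),\ \min_{y\in Z}\sigma(x,y)\Big\}.$$

The compact set $\widehat S=\{x\in X\mid\varphi(x)\ge0\}$ is the *closed relaxation* of $S$. We have $\{\varphi>0\}\subset S\subset\widehat S$, and $S$ need not be closed [10].

Our standing assumptions are:

- $Y(x)\cap\partial Z=\emptyset$ for all $x\in X$,
- $\widehat S\cap\partial X=\emptyset$.

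A problem from [6] with bounded closed relaxation satisfies them for sufficiently large balls. For an integer $r\ge 1$, let $\mathcal P^r$ be the set of all $C^r$ data $(g,h)$ with these two properties. It is open with respect to the $C^r$-norm, which defines its topology.

**Definition 1.1.** The set $S$ is *$C^r$-stable* if all data in some neighbourhood of $(g,h)$ in $\mathcal P^r$ have a section homeomorphic to $S$. Stability of the closure $\operatorname{cl}S$ and of the homotopy type of $S$ are defined correspondingly.

For $x\in\widehat S$ the set of *active indices* is $A(x)=\{y\in Z\mid\sigma(x,y)=0\}$. We call an active index *closed* if $g_0(x,y)=0$ and *open* if $g_0(x,y)<0$. A point of $\widehat S$ belongs to $S$ if and only if it has no open active index.

Let $I(x,y)=\{l\mid g_l(x,y)=\sigma(x,y)\}$ and

$$F(x,y)=\Big\{\gamma\in\mathbb R_+^{s+1}\ \Big|\ \sum_l\gamma_l=1,\ \ \gamma_l=0\text{ for }l\notin I(x,y),\ \ \gamma D_yg(x,y)=0\Big\},$$

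where $\gamma=(\gamma_0,\dots,\gamma_s)$ and all gradients are row vectors. An active index is an interior minimizer of $\sigma(x,\cdot)$, so its multiplier set $F(x,y)$ is non-empty. Put

$$W^c(x)=\{\gamma D_xg(x,y)\mid y\in A(x)\text{ closed},\ \gamma\in F(x,y)\}\cup\{Dh_i(x)\mid h_i(x)=0\},$$

$$W^o(x)=\{\gamma D_xg(x,y)\mid y\in A(x)\text{ open},\ \gamma\in F(x,y)\},\qquad W(x)=W^c(x)\cup W^o(x).$$

**Definition 1.2.** We consider the following conditions, each required at all $x\in\widehat S$:

- **(C1)** $0\notin\operatorname{conv}\big(W^c(x)\cup W^o(x)\big)$.
- **(C2)** $\gamma_0>0$ for every closed $y\in A(x)$ and every $\gamma\in F(x,y)$.
- **(C3)** $0\notin\operatorname{conv}\big(W^c(x)\cup(-W^o(x))\big)$.

For $p=0$ and $x\in M$, condition (C1) is the extended Mangasarian-Fromovitz constraint qualification (EMFCQ) of [6, 10]. Imposed on all of $\widehat S$, it is the symmetric version from [7]. Condition (C2) is the Mangasarian-Fromovitz constraint qualification (MFCQ) for $Y(x)$ at the closed active indices. Condition (C3) says that the part of the boundary which belongs to $S$ meets the missing part transversally.

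Compact feasible sets with finitely many constraints are topologically stable exactly when MFCQ holds [5]. This was extended to standard semi-infinite programs in [12]. It was extended to generalized ones in [15] under the linear independence constraint qualification on the index sets, in which case $M$ is closed. Without such an assumption, $M$ can fail to be closed in a way that survives perturbations [13]. For $m=1$, local normal forms of $M$ under transversality conditions were given in [8]. The symmetric qualification is known to be generic and to imply that the closed relaxation is the closure [7], and a critical point theory for the closure was developed in [11]. We know of no earlier characterization of stability which covers non-closed feasible sets.

Our goal is to give such a characterization and to decide whether stability is generic. Both answers depend on the comparison of $s$ with $m$:

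- For all $s$, (C1) is equivalent to the $C^1$-stability of $\operatorname{cl}S$ and to that of the homotopy type of $S$ (Theorem 3.1).
- For all $s$, (C1)–(C3) hold if and only if $S$ is $C^1$-stable and locally compact (Theorem 3.2).
- For $s\le m$, (C1)–(C3) are equivalent to the $C^1$-stability of $S$, and they hold on an open and dense subset of $\mathcal P^1$ (Theorem 3.3).
- For $s>m$ and $n\ge r+2$, some non-empty open subset of $\mathcal P^r$ contains no $C^r$-stable problem (Theorem 3.4).

Section 2 collects the auxiliary results. Section 3 contains the theorems, examples and a consequence for properly efficient points. Section 4 gives conclusions.

## 2. NOTATIONS AND LEMMAS

A prime marks objects which belong to perturbed data. Adding a scalar function to $g$ means adding it to every component. We use two elementary facts repeatedly:

- Polynomial data are dense in $\mathcal P^r$.
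- Suppose two $C^r$ functions have the same derivatives up to order $r$ at a point. *Replacing* one by the other near that point, by means of a cut-off function rescaled to radius $\rho$, is a perturbation which tends to zero in $C^r$ as $\rho\downarrow0$.

For a semialgebraic set $T$, let $\chi_c(T)=\sum_C(-1)^{\dim C}$, where $C$ runs through a finite partition of $T$ into semialgebraic cells.

**Lemma 2.1.** [2], [3, Chapter 4]

(i) $\chi_c$ is well defined, additive and invariant under semialgebraic bijections. If all fibres of a semialgebraic map $T\to T_1$ have $\chi_c=k$, then $\chi_c(T)=k\chi_c(T_1)$.

(ii) For a semialgebraic function $u$, the number $\chi_c(u^{-1}(t))$ is locally constant outside a finite set of values $t$.

(iii) If $T$ is locally compact, then $\chi_c(T)$ is the Euler characteristic of its Borel-Moore homology and hence a topological invariant. For compact $T$ it is the usual Euler characteristic.

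(iv) A semialgebraic set has finitely many connected components. A semialgebraic $C^1$ function on a semialgebraic manifold has finitely many critical values.

**Lemma 2.2.** Each of (C1), (C2) and the conjunction of (C2) and (C3) defines an open subset of $\mathcal P^1$. If (C2) holds, then there is $\delta>0$ such that, for all nearby data, every open active index satisfies $g_0<-2\delta$. For these data,

$$\widehat S=\{a\ge0,\ b\ge0\},\qquad S=\{a>0,\ b\ge0\},\tag{2.1}$$

where

$$a(x)=\min_{y\in Z}\max\{g_0+\delta,g_1,\dots,g_s\},$$

$$b(x)=\min\Big\{h_1,\dots,h_p,\ \min_{y\in Z}\max\{g_0,-g_0-2\delta,g_1,\dots,g_s\}\Big\}.$$

In particular, $S$ is locally compact.

**Proof.** Call $(x,y,\gamma)$ with $x\in\widehat S$, $y\in A(x)$, $\gamma\in F(x,y)$ an active triple. If data converge in $C^1$, then every corresponding sequence of active triples has a subsequence converging to an active triple of the limit data. Together with Carathéodory's theorem, this shows that $W(x)$ is compact and that (C1) and (C2) are open.

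The active triples with $\gamma_0=0$ form a compact set, on which $g_0<0$ by (C2). Hence $g_0<-2\delta$ on this set for some $\delta>0$, and the same holds for nearby data. Every multiplier of an open index has $\gamma_0=0$, which gives the asserted bound. Consequently, limits of open indices are open and limits of closed indices are closed. Thus $W^o(x)$ and $W^c(x)$ are compact, and (C3) persists under perturbations.

We have $\sigma(x,y)<0$ if and only if one of the two inner maxima in $a$ and $b$ is negative. For $x\in\widehat S$, the zeros of the first maximum are the open active indices, and those of the second are the closed ones. This proves (2.1). △

The next lemma uses the familiar device of applying Sard's theorem to a Lagrangian (cf. [1]). The density of the symmetric qualification is due to [7].

**Lemma 2.3.** (i) For semialgebraic data in $\mathcal P^1$, the data $(g+t,h+t)$ satisfy (C1) for all sufficiently small $t>0$.

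(ii) Data satisfying (C2) can be approximated in $\mathcal P^1$ by data satisfying (C1)–(C3).

**Proof.** (i) Suppose that (C1) fails for $(g+t,h+t)$. Then there are interior points $x,y^1,\dots,y^q$ with $q\le n+1$, and non-negative weights with sum one, such that

$$\sum_{j,l}\mu_{jl}\,g_l(x,y^j)+\sum_i\mu_ih_i(x)$$

is stationary in $(x,y^1,\dots,y^q)$, and every function with positive weight has the value $-t$. The expression is therefore also stationary in $\mu$ on the corresponding open face of the simplex. So $-t$ is a critical value of one of finitely many semialgebraic $C^1$ functions, and Lemma 2.1 (iv) applies.

(ii) By (i) and Lemma 2.2 we may assume that the data are polynomial and satisfy (C1) and (C2). Choose a smooth function $\zeta(x,y)$ which equals $1$ near the closed active pairs and $0$ near the open ones. Consider $(g+t\zeta,h+t)$ for small $t$.

Suppose that (C3) fails for these data. By (C1), the weights belonging to $W^c(x)$ do not all vanish, and we normalize their sum to one. Form the expression above, with a minus sign in front of the terms of the open indices. The functions in these terms have the value $0$, so the expression is stationary in their positive weights as well. Again $-t$ is one of finitely many critical values. △

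**Lemma 2.4.** (i) If (C1) holds, then $\widehat S$ is a compact topological manifold with boundary, $\operatorname{cl}S=\widehat S$, and the inclusion $S\subset\widehat S$ is a homotopy equivalence. For all nearby data, $\widehat S'$ is homeomorphic to $\widehat S$.

(ii) If (C1)–(C3) hold, then $S$ is a topological manifold with boundary. For all nearby data, some homeomorphism of $X$ maps $S$ onto $S'$.

**Proof.** Let $u$ be one of the Lipschitz functions $\varphi,a,b$, and let $u$ be differentiable at an interior point $x$. If the minimum defining $u(x)$ is attained by $h_i$, then $Du(x)=Dh_i(x)$. If it is attained at an interior point $y$ by a maximum of functions $k_l$, then $(x,y)$ minimizes $\max_lk_l-u$. Hence $(Du(x),0)$ is a convex combination of the gradients of the active $k_l$.

At the zeros described in Lemma 2.2, the entries $g_0+\delta$ and $-g_0-2\delta$ are inactive. By compactness we obtain the following. If $x\in\widehat S$ and $u(x)=0$, then for nearby data and almost all points near $x$, the gradient $Du'$ is close to $W(x)$, $W^o(x)$ or $W^c(x)$, according as $u=\varphi$, $a$ or $b$.

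(i) By (C1), separation and a partition of unity, there are a smooth vector field $\xi$ and $c>0$ such that, for all nearby data,

$$D\varphi'\,\xi\ge c\quad\text{almost everywhere on }\{|\varphi|<c\}.$$

Thus $\varphi'$ increases at least at rate $c$ along all trajectories of $\xi$ in this set.

Let $\tau>0$ be small. Mollification gives a smooth $\varphi_*$ with $|\varphi_*-\varphi|<c\tau/4$ and with $D\varphi_*\,\xi\ge c/2$ on $\{|\varphi|\le c/2\}$. Then $\Sigma=\{\varphi_*=0\}$ is a compact smooth hypersurface, and the flow of $\xi$ embeds a collar $\Sigma\times[-\tau,\tau]$ into $\{|\varphi|<c/2\}$. The interior of the collar contains $\{\varphi=0\}$, and $\pm\varphi>0$ on $\Sigma\times\{\pm\tau\}$.

For nearby data, $\varphi'$ has the sign of $\varphi$ outside the open collar. On each segment $\{w\}\times[-\tau,\tau]$ it has exactly one zero $\kappa'(w)$, which depends continuously on $w$ and on the data. Inside the collar,

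$$\{t>\kappa'(w)\}\subset S'\subset\widehat S'=\{t\ge\kappa'(w)\}.$$

All assertions follow by moving points along these segments.

(ii) Put $N_a=\{|a|<c,\ b>-c\}$ and $N_b=\{|b|<c,\ a>-c\}$. By (C1) and (C3), there are smooth vector fields $\xi,\eta$ and a small $c>0$ such that, for nearby data and almost everywhere,

$$Da'\xi\ge c\ \text{ on }N_a,\qquad Db'\xi\ge c\ \text{ on }N_b,$$

$$Da'\eta\le-c\ \text{ and }\ Db'\eta\ge c\ \text{ on }N_a\cap N_b.\tag{2.2}$$

Construct the collar as in (i), with $\min\{a,b\}$ in place of $\varphi$, and put

$$\Delta'(w)=(b'-a')(w,\kappa'(w)),\qquad w\in\Sigma.$$

By (2.1), the boundary point over $w$ belongs to $S'$ if and only if $\Delta'(w)<0$. In particular, $S'$ is a manifold with boundary.

Transport $\eta|_\Sigma$ along the flow of $\xi$. The resulting field $\tilde\eta$ differs from $\eta$ by $O(\tau)$, so for small $\tau$ it satisfies (2.2) on the collar with $c/2$ in place of $c$. It is independent of the collar coordinate and therefore projects to a vector field on $\Sigma$, whose flow we denote by $\vartheta_t$.

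Let $\Delta'(w)=0$, and follow $\tilde\eta$ from $(w,\kappa'(w))$ for a short time $t>0$. We reach a point with $a'<0<b'$, and the boundary point of its segment lies above it. Since $b'$ increases along the segment near each of its zeros, it is still positive at this boundary point. Hence $\Delta'(\vartheta_tw)>0$. For $t<0$ the roles of $a'$ and $b'$ are exchanged. So there is $\tau_1>0$, uniform for nearby data, such that

$$\Delta'(w)=0\ \Longrightarrow\ t\,\Delta'(\vartheta_tw)>0\quad\text{for }0<|t|\le2\tau_1.\tag{2.3}$$

By (2.3), the flow $\vartheta$ embeds $\{\Delta=0\}\times[-\tau_1,\tau_1]$ into $\Sigma$. The image of $\{\Delta=0\}\times(-\tau_1,\tau_1)$ is open, because a change of sign persists on neighbouring trajectories. For nearby data, $\Delta'$ has the sign of $\Delta$ outside this open set. By (2.3) it has exactly one zero on each of these segments, and this zero depends continuously on the segment.

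Piecewise linear motion along the segments gives an isotopy $H_\theta$, $0\le\theta\le1$, of $\Sigma$ with $H_0=\mathrm{id}$ and $H_1(\{\Delta<0\})=\{\Delta'<0\}$. Now move the graph of $\kappa$ to $\Sigma\times\{0\}$, apply

$$(w,t)\mapsto(H_{1-|t|/\tau}(w),t),$$

and move $\Sigma\times\{0\}$ to the graph of $\kappa'$. Extended by the identity outside the collar, this homeomorphism maps $S$ onto $S'$. △

For the necessity proofs we have to prescribe the data near selected active indices and remove all other ones.

**Lemma 2.5.** Let $\bar x\in\widehat S$, and choose

- distinct $y^1,\dots,y^q\in A(\bar x)$, $q\ge0$, and non-empty sets $I_j\subset I(\bar x,y^j)$,
- a set $P_0\subset\{i\mid h_i(\bar x)=0\}$,
- polynomials $k_{jl}$, $l\in I_j$, with the same value and gradient as $g_l$ at $(\bar x,y^j)$, such that $\max_{l\in I_j}k_{jl}(\bar x,y)>0$ for all $y\ne y^j$ near $y^j$.

Then there are semialgebraic data, arbitrarily close in $\mathcal P^1$, such that

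- $\bar x\in\widehat S'$, $A'(\bar x)=\{y^1,\dots,y^q\}$ and $I'(\bar x,y^j)=I_j$,
- $g_l'=k_{jl}$ near $(\bar x,y^j)$ for $l\in I_j$,
- $h_i'(x)=Dh_i(\bar x)(x-\bar x)$ near $\bar x$ for $i\in P_0$, and $h_i'(\bar x)>0$ for $i\notin P_0$.

**Proof.** Approximate the data by polynomials with the same values and gradients at the selected points. Insert the prescribed functions by replacement, using semialgebraic $C^1$ cut-off functions, and add small positive constants to $h_i$, $i\notin P_0$. Let $\varepsilon$ bound the $C^1$-error. If $q=0$, add $2\varepsilon$ to $g'$, and we are done.

Otherwise put $d(y)=\min_j\|y-y^j\|$. We have $\sigma'(\bar x,y)\ge-\varepsilon d(y)$ on $Z$. Choose $\rho>0$ so small that the $\rho$-balls around the $y^j$ are disjoint and $\max_{l\in I_j}g_l'(\bar x,\cdot)>0$ on the $j$-th punctured ball.

Take a semialgebraic $C^1$ function $\omega$ which vanishes near $0$, has derivative in $[0,1]$, and satisfies $\omega(t)\ge t/2$ for $t\ge\rho$. Add

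$$C\varepsilon\prod_j\omega(\|y-y^j\|)$$

to $g'$. For a constant $C$ independent of $\varepsilon$ and $\rho$, this function exceeds $\varepsilon d$ on $\{d\ge\rho\}$, and its $C^1$-norm is $O(\varepsilon)$. Finally, subtract from each $g_l'$, $l\notin I_j$, a small bump which is positive at $y^j$ and supported in its $\rho$-ball. △

**Lemma 2.6.** (i) If (C1) fails, then every neighbourhood of the data in $\mathcal P^1$ contains two semialgebraic problems with different values of $\chi_c(\widehat S)$.

(ii) If (C1) and (C2) hold and (C3) fails, then the same is true for $\chi_c(S)$.

**Proof.** Translate the point of failure to $x=0$. A *block* is an active index $y^j$ together with its active components, or an active $h_i$, regarded as a single component independent of $y$. In (i) we call all blocks *positive*. In (ii) the open indices are *negative* and all other blocks are positive. Let $\epsilon_j=\pm1$ be the sign of block $j$, and let

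$$\ell_{jl}(x,e_j)=D_xg_l(0,y^j)\,x+D_yg_l(0,y^j)\,e_j$$

be its linearized components. The hypothesis gives a non-trivial relation

$$\sum_j\epsilon_j\sum_l\mu_{jl}\,\ell_{jl}=0,\qquad\mu_{jl}\ge0,\tag{2.4}$$

over finitely many distinct blocks.

Choose (2.4) with minimal support, discard the blocks which do not occur, and let $I_j$ be the support in block $j$. Up to a factor, (2.4) is the only linear relation among the remaining forms. Indeed, adding a suitable multiple of another relation would reduce the support. At least one block is positive; in (ii) this follows from (C1).

Put $\mu_j=\sum_l\mu_{jl}$ and $\gamma^j=(\mu_{jl}/\mu_j)_{l\in I_j}$. The vector $\gamma^j$ is orthogonal to

$$R_j=\{(\ell_{jl}(0,e))_{l\in I_j}\mid e\in\mathbb R^m\},$$

so for an index block it is a multiplier. In (ii), condition (C2) therefore gives $0\in I_j$ for every closed index.

Choose a complement $E_j$ of $R_j$ in $(\gamma^j)^\perp$ and decompose

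$$(\ell_{jl}(x,0))_{l\in I_j}\in c_j\,(1,\dots,1)+\zeta_j+R_j,\qquad c_j\in\mathbb R,\ \zeta_j\in E_j.$$

By the uniqueness of (2.4), the linear map $x\mapsto(c_j,\zeta_j)_j$ is onto the hyperplane $\sum_j\epsilon_j\mu_jc_j=0$. Let $\omega$ denote complementary linear coordinates in $\mathbb R^n$.

Let $\Pi_j$ be the orthogonal projection onto the common kernel of the forms $\ell_{jl}(0,\cdot)$, $l\in I_j$. Since all entries of $\gamma^j$ are positive, the largest entry of a non-zero vector in $(\gamma^j)^\perp$ is positive. Hence Lemma 2.5 applies to

$$k_{jl}(x,y)=\ell_{jl}(x,y-y^j)+\|\Pi_j(y-y^j)\|^2.$$

Moreover,

$$\varphi_j(x):=\min_y\max_{l\in I_j}k_{jl}(x,y)=c_j+N_j(\zeta_j),\qquad N_j(\zeta)=\min_{w\in R_j}\max_l(\zeta+w)_l.$$

The minimum is attained at distance $O(\|x\|)$ from $y^j$. The function $N_j$ is semialgebraic, continuous, positively homogeneous and positive on $E_j\setminus\{0\}$.

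For the data from Lemma 2.5, let $T$ denote the closed relaxation in (i) and the section in (ii). Near $0$ it coincides with the cone

$$C=\{x\mid\varphi_j(x)\ge0\text{ for positive }j,\ \ \varphi_j(x)>0\text{ for negative }j\}.$$

In (ii) this uses Lemma 2.2: active indices near $y^j$ have the same type as $y^j$.

We claim that $\chi_c(C)=\pm1$. Use the $\varphi_j$ as variables in place of the $c_j$. The equation of the hyperplane becomes

$$\sum_{\epsilon_j=1}\mu_j\varphi_j+\sum_{\epsilon_j=-1}\mu_jN_j(\zeta_j)=\sum_{\epsilon_j=-1}\mu_j\varphi_j+\sum_{\epsilon_j=1}\mu_jN_j(\zeta_j).$$

The variables on the right, together with $\omega$, range over a product of open half-lines and vector spaces, which has $\chi_c=\pm1$. Fix these variables. Those on the left lie in some $\mathbb R_+^{k}\times\mathbb R^{k'}$ with $k\ge1$. If the right-hand side is zero, there is one solution. Otherwise the solution set projects radially and homeomorphically onto the unit sphere of $\mathbb R_+^{k}\times\mathbb R^{k'}$, which is compact and contractible. So every fibre has $\chi_c=1$, and Lemma 2.1 (i) proves the claim.

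For the second problem, put $\beta(x)=\varepsilon\max\{\rho^2-\|x\|^2,0\}^2$ with $\rho$ and $\varepsilon$ small. Subtract $\beta$ from the components of all positive blocks, using a semialgebraic cut-off function in $y$ around each $y^j$. This removes from $T$ the set

$$Q=\Big\{x\in C\ \Big|\ \min_{\epsilon_j=1}\varphi_j(x)<\beta(x)\Big\}.$$

It contains $0$ if and only if $C$ does, and it meets each open ray of $C$ in a non-empty open interval. Thus $\chi_c(Q)=\chi_c(C)\ne0$. △

## 3. CHARACTERIZATION AND GENERICITY OF STABILITY

We begin with the closure and the homotopy type, for which the classical equivalence remains true.

**Theorem 3.1.** For data in $\mathcal P^1$ the following are equivalent:

(i) (C1) holds.

(ii) $\operatorname{cl}S$ is $C^1$-stable.

(iii) The homotopy type of $S$ is $C^1$-stable.

**Proof.** By Lemmas 2.2 and 2.4, (i) implies (ii) and (iii).

Suppose that (C1) fails. Take the two problems from Lemma 2.6 (i) and add a small $t>0$ to all their functions. By Lemma 2.3, both then satisfy (C1). Each closed relaxation grows by the set $\{-t\le\varphi<0\}$. This set has $\chi_c=0$, by Lemma 2.1 (i), (ii) and $\chi_c([-t,0))=0$. Hence the two closed relaxations still have different Euler characteristics. By Lemma 2.4 (i), both (ii) and (iii) fail. △

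This gives the optimality condition of [6] an exact topological meaning. Assume that (C1) holds on $\widehat S$ when the vectors $Dh_i$ are omitted. Then the homotopy type of $S$ is unstable if and only if, at some $x\in\widehat S$,

$$\sum_{i\in P}\lambda_iDf_i(x)-\sum_j\mu_j\gamma^jD_xg(x,y^j)=0,\qquad\lambda_i(f_i(x)-z_i)=0\ \ (i\in P),$$

with $\lambda\in\mathbb R^p_+\setminus\{0\}$, $\mu_j\ge0$, $y^j\in A(x)$ and $\gamma^j\in F(x,y^j)$. For $x\in M$, the first equation is condition (3.1) of [6].

The homeomorphism type can change at further values of $z$. In the examples we specify the data only near the origin. If a polynomial $g^0$ satisfies $\sigma^0(0,0)=0<\sigma^0(0,y)$ for $y\ne0$, we extend it by

$$g=\beta_1g^0+(1-\beta_1-2\beta_2).\tag{3.1}$$

Here $\beta_1,\beta_2:X\times Z\to[0,1]$ are smooth, with disjoint supports which avoid $X\times\partial Z$. We take $\beta_1=1$ near $(0,0)$, $\beta_2=1$ on $\partial X\times\{0\}$ and $\beta_2=0$ on $\{0\}\times Z$. Then the standing assumptions hold. For nearby data and $x$ near $0$, only indices near $0$ are relevant.

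**Example 3.1.** Let

- $n=2$, $m=s=p=1$,
- $f_1=-x_2$, $G=-1$, $v_1=-x_2-x_1^2-y^2$.

Near the origin, $S=\{x_2\ge-z,\ x_2>-x_1^2\}$. For $z=0$ we have $W^c(0)=W^o(0)=\{(0,1)\}$, so (C1) and (C2) hold at $0$ and (C3) fails. For $z<0$ the section is locally a closed half-plane, while for $z=0$ one boundary point is missing. △

**Theorem 3.2.** For data in $\mathcal P^1$, conditions (C1)–(C3) hold if and only if $S$ is $C^1$-stable and locally compact. In this case $S$ is a topological manifold with boundary, and the homeomorphisms in Definition 1.1 can be taken to be homeomorphisms of $X$.

**Proof.** Sufficiency and the last sentence follow from Lemma 2.4 (ii).

Let $S$ be stable and locally compact. Then (C1) holds by Theorem 3.1. Once (C2) is known, all nearby sections are locally compact, and (C3) follows from Lemmas 2.6 (ii) and 2.1 (iii).

Suppose that (C2) fails, after a translation at $(x,y)=(0,0)$. Choose $\gamma\in F(0,0)$ with $\gamma_0=0$ and minimal support $J$. Let $\ell_l$ be the linearization of $g_l$, and put $w=\gamma D_xg(0,0)$. Up to a factor, $\gamma$ is the only linear relation among the $D_yg_l(0,0)$, $l\in J$. Hence there is a linear map $T$ with

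$$\ell_l(x,Tx)=wx\qquad\text{for all }x\text{ and all }l\in J.$$

Apply Lemma 2.5 with $q=1$, $I_1=J\cup\{0\}$, $P_0=\emptyset$ and

$$k_l=\ell_l+\|y-Tx\|^2\ \ (l\in J),\qquad k_0=\ell_0-\|x\|^2.$$

This is possible because

$$\max_{l\in J}k_l\ge\sum_{l\in J}\gamma_lk_l=wx+\|y-Tx\|^2.\tag{3.2}$$

For the new data we have $0\in S'$, and by (3.2) all small $x$ with $wx=0$ lie in $\widehat S'$. Since (C1) persists, $\widehat S'=\operatorname{cl}S'$.

*Case 1: $n\ge2$.* Choose $d\ne0$ with $wd=0$ and $\ell_0(d,Td)\le0$. For small $t>0$, the point $td$ has the open active index $tTd$, so $td\in\operatorname{cl}S'\setminus S'$. Thus $S'$ is not locally compact at $0$, which contradicts stability.

*Case 2: $n=1$.* By Lemma 2.4 (i), $S'$ is a finite union of non-degenerate intervals with disjoint closures, and $0$ is an endpoint belonging to $S'$. Subtract from $g_0'$ a small bump with small support around $(0,0)$. By (3.2), the point $0$ remains an endpoint of the closed relaxation, but its active index becomes open. There is only one endpoint in its collar segment, and the other endpoints are unaffected. So the number of boundary points of the manifold $S'$ drops by one, which again contradicts stability. △

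The next theorem shows that for $s\le m$ every violation of (C2) can be removed. The degenerate indices themselves remain, but we perturb the data so that they no longer minimize $\sigma(x,\cdot)$. The perturbations have small first and large second derivatives, as in the h-principle [4].

**Theorem 3.3.** Let $s\le m$. Then (C1)–(C3) hold on an open and dense subset of $\mathcal P^1$. Moreover, $S$ is $C^1$-stable if and only if (C1)–(C3) hold.

**Proof.** By Lemmas 2.2 and 2.3 (ii), the first assertion follows once we show that (C2) is dense.

For continuous $g$ with $\sigma>0$ on $X\times\partial Z$, put

$$B(g)=\Big\{(x,y)\in X\times Z\ \Big|\ \sigma(x,y)=\min_Z\sigma(x,\cdot)\le0\Big\}.$$

This compact subset of $X\times\operatorname{int}Z$ contains all active pairs. For any fixed compact set $C$,

$$\text{the condition }B(g)\cap C=\emptyset\text{ is open in the uniform norm of }g.\tag{3.3}$$

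*Step 1. Finitely many degenerate indices.* Consider the compact set

$$K=\{(x,y)\in X\times Z\mid D_yg_l(x,y),\ l\in I(x,y),\text{ are affinely dependent}\}.$$

It does not change when the same smooth function is added to all components of $g$. We claim that $g$ can be approximated by polynomials for which $K$ has at most $n$ points over each $x$.

Fix a set of $k\ge2$ components. Since $k-1\le s\le m$, equality of their values and affine dependence of their $y$-gradients together define an algebraic condition of codimension

$$(k-1)+(m-k+2)=m+1.$$

Consider all polynomial maps up to a fixed large degree; they form a space of some dimension $D$. Their values and $y$-gradients at $n+1$ distinct points $(x,y^0),\dots,(x,y^n)$ can be prescribed independently. Hence the tuples $(g,x,y^0,\dots,y^n)$ for which all these points lie in $K$ form a semialgebraic set of dimension at most

$$D+n+(n+1)m-(n+1)(m+1)=D-1.$$

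Its projection to the space of polynomials is nowhere dense, which proves the claim.

Fix such a polynomial $g$. There are compact semialgebraic sets

$$K=K_0\supset K_1\supset\dots\supset K_N=\emptyset$$

such that each $K_i\setminus K_{i+1}$ is a $C^1$ manifold on which the projection to $x$ is an immersion. Indeed, the fibres are finite. By the constant rank theorem, the points of $K_i$ at which this property fails therefore lie in a closed semialgebraic set of smaller dimension.

*Step 2. We achieve $B(g)\cap K=\emptyset$.* We use descending induction on $i$. Suppose that $B(g)\cap K_{i+1}=\emptyset$, where $g$ differs from the polynomial of Step 1 by a smooth scalar function. Put

$$g^*=g-\varepsilon\operatorname{dist}(\cdot,K_i).$$

For small $\varepsilon>0$, (3.3) gives $B(g^*)\cap K_{i+1}=\emptyset$.

Let $(x,y)\in K_i\setminus K_{i+1}$ with $y\in\operatorname{int}Z$. The differences of the gradients $D_yg_l$, $l\in I(x,y)$, span a space of dimension at most $s-1<m$. So there is $d\ne0$ for which all the numbers $D_yg_l\,d$, $l\in I(x,y)$, have a common value $\alpha$. The vector $(0,d)$ is not tangent to $K_i$. Hence, for some $c>0$,

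$$\sigma^*(x,y+td)\le\sigma^*(x,y)+\alpha t-\varepsilon c|t|+o(|t|).$$

For one of the two signs of $t$ this is a strict decrease. Thus $B(g^*)\cap K_i=\emptyset$.

Now replace the distance function by a uniformly close mollification. Its gradient has norm at most one, so the perturbation has $C^1$-norm $O(\varepsilon)$. By (3.3) the set $B$ still avoids $K_i$, and $K$ is unchanged. This completes the induction.

*Step 3. We achieve (C2).* For the smooth $g$ obtained in Step 2, consider the compact set

$$\widetilde K=\{(x,y)\mid g_0(x,y)=\sigma(x,y)=0,\ \ \gamma_0=0\text{ for some }\gamma\in F(x,y)\}.$$

Put $g_0^*=g_0$ and $g_l^*=g_l-\varepsilon|g_0|$ for $l\in L$. For small $\varepsilon>0$ we have $B(g^*)\cap K=\emptyset$.

Let $(x,y)\in\widetilde K\setminus K$, with a multiplier $\gamma$ such that $\gamma_0=0$. By affine independence, every linear relation among the active $y$-gradients is a multiple of $\gamma$. Since $\gamma_0=0$, the system

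$$D_yg_0\,d=-1,\qquad D_yg_l\,d=0\quad(l\in I(x,y)\setminus\{0\})$$

has a solution $d$. For small $t>0$, all components of $g^*(x,y+td)$ are negative. Hence $B(g^*)\cap\widetilde K=\emptyset$.

Finally, replace $|g_0|$ by $\sqrt{g_0^2+\rho^2}-\rho$ with small $\rho>0$. The resulting smooth $g'$ is at $C^1$-distance $O(\varepsilon)$ from $g$, and $B(g')\cap\widetilde K=\emptyset$ by (3.3). On $\{g_0=0\}$, the values and first derivatives of $g'$ and $g$ agree. So $g'$ has the same set $\widetilde K$, and it satisfies (C2).

For the last assertion, let $S$ be $C^1$-stable. By density it is homeomorphic to a section satisfying (C2), so it is locally compact. Theorem 3.2 now gives the equivalence. △

Density in Theorem 3.3 cannot be improved to density in the $C^2$-norm.

**Example 3.2.** Let

- $n\ge2$, $s\le m$, $h\equiv1$,
- $G=x_1+y_1$, $v_1=-x_2-\|y\|^2$, and $v_l=1$ for $l\ge2$.

For $C^2$-close data, $g_1(x,\cdot)$ is strictly convex near $0$ and has a minimizer $y(x)$ which is continuous in $x$. The map $x\mapsto(g_0,g_1)(x,y(x))$ is uniformly close to $(x_1,x_2)$, so it has a zero by Brouwer's theorem. This zero belongs to $\widehat S$, and (C2) fails there. Thus no problem in a $C^2$-neighbourhood is $C^1$-stable. △

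With one more index constraint, instability can persist under all small perturbations, for any prescribed finite order of smoothness.

**Theorem 3.4.** Let $s>m$, $r\ge1$ and $n\ge r+2$. Then there is a non-empty open set $\mathcal U\subset\mathcal P^r$ such that

- all problems in $\mathcal U$ satisfy $S=M$ and (C1), and hence EMFCQ at every feasible point,
- the problems whose feasible set is not homeomorphic to any semialgebraic set are dense in $\mathcal U$.

In particular, no problem in $\mathcal U$ is $C^r$-stable.

**Proof.** Take $h\equiv1$ and extend the following data by (3.1):

$$g_0=-y_1,\qquad g_1=\sum_{j=0}^rx_{j+1}y_1^j+y_2+\dots+y_m,\qquad g_l=-y_l\ \ (2\le l\le m),$$

$$g_{m+1}=y_1+\dots+y_m-x_n,\qquad g_l=-1\ \ (l>m+1).$$

Let $\mathcal U_0$ be a small $C^r$-neighbourhood of these data, and let $\mathcal U$ be its subset where (C1) holds. By Lemmas 2.2 and 2.3 (i), $\mathcal U$ is open and non-empty. Polynomial data are dense and have semialgebraic feasible sets. It therefore suffices to construct an arbitrarily $C^r$-small perturbation of a given polynomial problem in $\mathcal U$ whose feasible set is not homeomorphic to a semialgebraic set.

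*Step 1. Reduction to a half-open interval.* On a fixed neighbourhood of the origin, use $-g_0,-g_2,\dots,-g_m$ as new coordinates $y_1,\dots,y_m$, and keep $x$. This change is smooth and $C^r$-close to the identity. A point $x$ near $0$ is infeasible if and only if some small $y$ satisfies

$$y_1>0,\qquad y_2,\dots,y_m\ge0,\qquad g_{m+1}\le0,\qquad g_1\le0.$$

Both $g_1$ and $g_{m+1}$ increase in $y_2,\dots,y_m$, so these variables may be set to zero. Also, $g_{m+1}$ increases in $y_1$. Let $t(x)$ be the zero of $u\mapsto g_{m+1}(x,u,0,\dots,0)$, and put $\psi(x,u)=g_1(x,u,0,\dots,0)$. Then, on a fixed ball around $0$,

$$M=\{x\mid\psi(x,u)>0\text{ for all }u\in(0,t(x)]\}.\tag{3.4}$$

Put $c_j(x)=\partial_u^j\psi(x,0)/j!$. The function $t$ is $C^1$-close to $x_n$. The function $c_j$ is $C^1$-close to $x_{j+1}$ for $j<r$, and $c_r$ is uniformly close to $x_{r+1}$. Since $n\ge r+2$, Brouwer's theorem gives a point $\bar x$ near $0$ with

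$$c_0(\bar x)=\dots=c_r(\bar x)=t(\bar x)=0.$$

*Step 2. The perturbation.* Let $k=\lceil r/2\rceil$. If $r$ is odd, redefine $c_r(x)=x_{r+1}-\bar x_{r+1}$. In both cases $c_0,\dots,c_{2k-1},t$ have independent gradients. Complete them by functions $\omega$ to a coordinate system centred at $\bar x$.

Choose a smooth function $\theta(t,\omega)\ge0$ which is positive exactly on an infinite sequence of open balls. The closures of these balls are to be disjoint, to lie in $\{t>0\}$ and to converge to the origin. Put

$$\tilde\psi(x,u)=\sum_{j<2k}c_j(x)u^j+\theta(t,\omega)\,u^{2k}.$$

The difference $\tilde\psi-\psi$ is $u^r$ times a smooth function vanishing at $(\bar x,0)$. So all its derivatives up to order $r$ vanish there. Add $(\tilde\psi-\psi)(x,y_1)$ to $g_1$, multiplied by a rescaled cut-off function around $(\bar x,0)$. This perturbation is arbitrarily small in $C^r$. On an open neighbourhood $U$ of $\bar x$, the new feasible set $M'$ is given by (3.4) with $\tilde\psi$ in place of $\psi$.

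*Step 3. A topological invariant.* For $T\subset\mathbb R^n$, let $\operatorname{res}T$ be the set of points of $T$ which have no compact neighbourhood in $T$. This operation is local and commutes with homeomorphisms. Since

$$\operatorname{res}T=T\cap\operatorname{cl}(\operatorname{cl}T\setminus T),$$

it preserves semialgebraic sets. For $0\le i\le k$ put

$$M_i=\{x\in M'\cap U\mid t>0,\ \ c_j=0\text{ for }j<2i\}.$$

We claim that $\operatorname{res}M_i=M_{i+1}$ for $i<k$.

Let $x\in M_i$. The polynomial $q(u)=\tilde\psi(x,u)/u^{2i}$ is positive on $(0,t]$. If $q(0)>0$, or if $q(0)=0$ is a simple zero, then near $x$ the set $M_i$ is described by $c_j=0$ for $j<2i$ and $c_{2i}\ge0$. So it is locally compact at $x$.

In the remaining case $x\in M_{i+1}$, and $q=u^2\tilde q$ with $\tilde q>0$ on $(0,t]$. For small $\alpha>0$ and $\beta\ge0$ consider

$$\big((u-\alpha)^2+\beta\big)\,\tilde q(u).$$

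Its coefficient of $u^{2k-2i}$ is still $\theta(t,\omega)$, so it corresponds to a point near $x$ with the same $(t,\omega)$. This point lies in $M_i$ for $\beta>0$, but not for $\beta=0$. Letting $\alpha\downarrow0$ shows that $x\in\operatorname{cl}(\operatorname{cl}M_i\setminus M_i)$, which proves the claim.

It follows that

$$(\operatorname{res}^kM')\cap U\cap\{t>0\}=M_k=\{x\in U\mid c_0=\dots=c_{2k-1}=0,\ \theta(t,\omega)>0\}.$$

Infinitely many of these balls have their closures in $U\cap\{t>0\}$, and each of them is open and closed in $\operatorname{res}^kM'$. Hence $\operatorname{res}^kM'$ has infinitely many components. By Lemma 2.1 (iv), $M'$ is not homeomorphic to a semialgebraic set. △

Theorems 3.3 and 3.4 give the exact threshold for continuously differentiable data, the class considered in [6].

**Corollary 3.1.** Let $n\ge3$. The $C^1$-stable problems are dense in $\mathcal P^1$ if and only if $s\le m$.

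We finish with a consequence for proper efficiency. A point $\bar x\in M$ is *strictly locally efficient* if no other nearby $x\in M$ satisfies $f_i(x)\le f_i(\bar x)$ for all $i$. It is *locally properly efficient* if it is efficient with bounded trade-offs, in the sense of [6, Definition 1.1 (e)], on the intersection of $M$ with a neighbourhood. Density theorems for properly efficient points, such as that of [9], use closedness of the attainable set. Theorem 3.3 provides a local substitute for this assumption.

**Corollary 3.2.** Let $s\le m$. For constraints $(G,v)$ in an open and dense subset of $\mathcal P^1$ (formed with $p=0$), the following holds for any finite number of continuous objectives: every strictly locally efficient point is a limit of locally properly efficient points.

**Proof.** Let (C2) hold and let $\bar x$ be strictly locally efficient. By Lemma 2.2, $\bar x$ has a compact neighbourhood $N$ in $M$ in which no other point is at least as good. We use the augmented Tchebycheff scalarization [14]. Let $x^\varepsilon$ minimize

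$$\max_i\big(f_i(x)-f_i(\bar x)\big)+\varepsilon\sum_i\big(f_i(x)-f_i(\bar x)\big)$$

on $N$. The minimum is at most zero, so $x^\varepsilon\to\bar x$ as $\varepsilon\downarrow0$.

For $x\in N$ and $d_i=f_i(x)-f_i(x^\varepsilon)$, minimality gives $\max_jd_j+\varepsilon\sum_jd_j\ge0$. Hence, with $p$ objectives,

$$-d_i\le(\varepsilon^{-1}+p-1)\max_jd_j\qquad\text{for all }i.$$

So $x^\varepsilon$ is properly efficient on $N$. △

**Example 3.3.** Without (C2) this conclusion can fail, even under EMFCQ. Let

- $n=2$, $m=1$, $s=2$,
- $G=x_1-x_2+y$, $v_1=y-x_2$, $v_2=-y-x_2$,
- $f_1=\|x\|^2$, $f_2=x_1$.

Near the origin, $M=\{x_1\ge0\}\cup\{x_2>0\}$, a re-entrant corner of the kind studied in [10, 13]. The vectors $\gamma D_xg$ lie in $\operatorname{conv}\{(1,0),(0,1)\}$, so EMFCQ holds.

The origin is strictly efficient, but its trade-offs are unbounded along $(-t,t)$. A locally efficient interior point would have to lie on the negative $x_1$-axis, which is not in $M$. A point $(0,x_2)$ with $x_2<0$ is improved by moving towards the origin. So there is no locally properly efficient point near $0$. △

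## 4. CONCLUSIONS

For bounded problems with $C^1$ data, EMFCQ on the closed relaxation governs exactly the stability of the closure and of the homotopy type of the feasible set. For sections, the first order optimality condition of VGSIP plays the same role. The stability of the set itself requires more. If the number of index constraints does not exceed the dimension of the index, it is characterized by (C1)–(C3), and it holds on an open and dense set of problems. If there are more index constraints and at least $r+2$ decision variables, stability is not dense in the class $C^r$. Consequently, no qualification which is generic in a fixed class $C^r$ can guarantee $C^r$-stability in all dimensions.

For $s>m$ we have not classified the stable sections which are not locally compact, and we have not treated density when $n<r+2$. For $s\le m$, the density of $C^r$-stability with $r\ge2$ is not decided here.
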